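# Value Functions Cannot Be Scored One at a Time: Sharp Limits on Objectives for Approximate Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman error is known not to be identifiable from data. This leaves open whether some other objective, computed from the data and one candidate value function, could serve as a validation loss for policy evaluation. We show that none can, even with observed states and unlimited computation. Given on-policy fragments of $k$ steps and discount rate $\gamma$, every objective can prefer to the true value function a candidate whose relative error is arbitrarily close to $2\gamma^k$, whatever the sample size. Regression on truncated returns attains this bound, so bootstrapping does not improve the worst case. As $\gamma^k\to1$, no objective finds the true value function among $M$ candidates more reliably than a random guess. On a single off-policy trajectory, the same holds for a time exponential in the horizon. These limits disappear when the objective may depend on the set of candidates. We give such an objective for arbitrary nonlinear classes, with approximation factor $\sqrt{(1+\gamma^k)/(1-\gamma^k)}$, and prove that no selection rule has a smaller factor.

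**Keywords:** Temporal-difference learning, Policy evaluation, Identifiability, Model selection, Bellman error, Off-policy learning, Nonlinear function approximation

## 1. Issues in scoring value functions

In supervised learning, each predictor can be given a number, its loss on held-out data, and the predictor with the smallest number is nearly the best. Early stopping, hyperparameter search and the comparison of architectures all rely on this. Policy evaluation has no agreed counterpart.

The manuscript *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*, cited below as GDA, examines the main contenders. It shows that neither the Bellman error (BE) nor its minimizer is determined by the distribution of the data. The value error is not determined either, but it has an observable surrogate, the return error, with the same minimizer. Thus an unidentifiable objective may still have a usable surrogate. The return error requires complete returns. This article asks whether any surrogate exists in the settings that call for temporal-difference (TD) learning, where complete returns are unavailable.

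The first issue is what counts as an objective. We allow any rule that turns the data and one candidate into a number. It need not be an average, be smooth, or have a limit as the data grow.

A second issue is what the data reveal. The examples in GDA hide the state. We let the learner see the state, and instead take the state space to be large. We begin with on-policy fragments of bounded length, where TD learning is best behaved, and then treat one long off-policy trajectory.

The last issue is whether the number given to a candidate may depend on the other candidates. The projected Bellman error (PBE) for a linear class has this dependence, through its projection. Our results, summarized in Figure 1, show that some such dependence is necessary.

| Worst-case property | Best objective of one candidate | Objective that depends on the class |
|---|---|---|
| Relative error when $v$ is a candidate, with ample data | exactly $2\gamma^k$ | $0$ |
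| Chance of finding $v$ among $M$ candidates, with ample data, as $\gamma^k\to1$ | $1/M$ | $1$ |
| Off-policy steps needed on the problems of Section 6 | $2^{\Omega(H)}$ | $O(H^2)$ |

Figure 1: Two kinds of objective. Here $v$ is the true value function and $H=1/(1-\gamma)$.

## 2. Markov reward processes and data

A finite Markov decision process (MDP) together with a target policy defines a Markov reward process (MRP). In each state $s\in\mathcal S$, a reward and a next state are drawn from a joint distribution that depends on $s$. We assume that rewards lie in $[-1,1]$ and that the chain is irreducible, with transition matrix $P$ and stationary distribution $d$. The value function at discount rate $\gamma\in(0,1)$ is denoted $v$, and

$$\langle f,g\rangle\doteq\sum_s d(s)f(s)g(s),\qquad \|f\|^2\doteq\langle f,f\rangle .$$

Until Section 6, the data are $T$ independent *fragments* $S_0,R_1,S_1,\dots,R_k,S_k$ with $S_0\sim d$. Define

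$$\kappa\doteq\gamma^k,\qquad G\doteq\sum_{i=1}^k\gamma^{i-1}R_i,\qquad (Bf)(s)\doteq\mathbb E[G+\kappa f(S_k)\mid S_0=s].$$

Then $Bv=v$. Stationarity and Jensen's inequality give $\|Pf\|\le\|f\|$ (Tsitsiklis & Van Roy 1997), and hence

$$\|Bf-v\|\le\kappa\|f-v\|. \tag{1}$$

The learner must choose from a set $\mathcal F$ of candidate value functions. In upper bounds for finite $\mathcal F$, we let $b$ bound $|G|$ and all $|f(s)|$, let $p$ be a failure probability, and write $\ell\doteq\log(3|\mathcal F|/p)$.

## 3. Objectives for choosing a value function

**Definition 1** *An objective is a rule that, given the state set, the data and a random seed, assigns a real number $\hat J(f)$ to every function $f:\mathcal S\to\mathbb R$. It may depend on $\gamma$, $k$ and $T$, and it may read all the values of $f$. It selects $v$ from $\mathcal F$ if $\hat J(v)<\hat J(f)$ for every other $f\in\mathcal F$.*

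The definition covers the squared TD error, kernel losses, regularized losses, and losses that train a critic from any class fixed in advance. The candidates in our examples come from a finite universe of functions, so ties can be broken inside the objective.

It also covers every selection rule whose choice is unchanged when a rejected candidate is deleted. To rank the universe by such a rule, repeatedly remove its choice. The rule then picks the first-ranked member of every subset (compare Arrow 1959).

### 3.1 Truncated return error

The simplest objective ignores everything after the fragment ends.

**Proposition 1** *Let $\hat f$ minimize the sample mean of $(G-f(S_0))^2$ over a finite $\mathcal F$. With probability at least $1-p$,*

$$\|\hat f-v\|\le\min_{g\in\mathcal F}\|g-v\|+2\kappa\|v\|+3b(\ell/T)^{1/4}.$$

**Proof** Each term lies in $[0,4b^2]$ and has mean $\|f-B0\|^2$ plus a constant. By Hoeffding's inequality, with probability at least $1-p$ all the sample means are within $4b^2\sqrt{\ell/(2T)}$ of their expectations. Then $\|\hat f-B0\|\le\|g-B0\|+3b(\ell/T)^{1/4}$ for every $g\in\mathcal F$. Finally, $\|B0-v\|\le\kappa\|v\|$ by (1). ■

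### 3.2 Pairwise comparison

Bootstrapping ought to remove the term $2\kappa\|v\|$, and it does so when two candidates are examined together. Consider

$$\mathbb E\big[(G+\kappa f(S_k)-f(S_0))\,(g(S_0)-f(S_0))\big]=\langle Bf-f,\,g-f\rangle .$$

This is zero if $f=v$. By (1), it is at least $(1-\kappa)\|f-v\|^2$ if $g=v$. The true value function can therefore be told from any fixed rival, with a sample size that does not depend on $|\mathcal S|$.

It follows that our lower bounds cannot come from two indistinguishable problems, since those would defeat this test too. We use instead the one property that every objective has and the test lacks: its preferences are transitive.

## 4. The limits of all objectives

We will construct one distribution of rewards and three candidates with the following property. If only the first two are offered, the first is exactly the value function. If only the last two are offered, the second is. If only the third and first are offered, the third is. An objective does not know which pair is offered, and no ranking is right in all three cases. We first show how to produce much more general patterns of this kind.

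### 4.1 Prescribing the winners

A *schedule* consists of a finite set $V$, a family $\mathcal E$ of subsets of $V$ called *contests*, and a *winner* $j(e)\in e$ for each contest. Each contest has at least two elements, and two contests share at most one. The *agreement* $\sigma$ of the schedule is the maximum, over linear orders of $V$, of the fraction of contests in which the winner comes first. For $u\in\mathbb R^V$, write $u_e$ for its restriction to $e$.

**Lemma 1 (Prescribed winners)** *Let $Z$ and $Z'$ be identically distributed random vectors in $\mathbb R^V$. Suppose that all coordinates have the same distribution $\nu$, with finite support, mean zero and positive variance. Suppose that for every contest $e$, its winner $j$, and every other $l\in e$,*

$$\mathbb E[Z'_j\mid Z_j]=\lambda_0Z_j,\qquad \mathbb E[Z_j\mid Z_l]=\lambda_1Z_l,\qquad \mathbb E[Z'_j\mid Z_l]=-\lambda_2Z_l, \tag{2}$$

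*where*

$$\Lambda\doteq\lambda_1+\kappa(\lambda_0+\lambda_2)>1 .$$

*Then there are $a>0$ and a random triple $(U,R,U')$ such that, for every contest $e$:*

1. *$(U_e,R,U'_e)$ is distributed as a stationary transition of a finite irreducible MRP $\mathcal M_e$.*
2. *The functions $f_l(u_e)\doteq au_l$, for $l\in e$, are bounded by 1, and $f_{j(e)}$ is the value function $v$ of $\mathcal M_e$ at discount rate $\kappa$.*
3. *Every other $l\in e$ has $\|f_l\|=\|v\|$ and $\|f_l-v\|^2=(2-2\lambda_1/\Lambda)\|v\|^2$.*

*The number $a$ can be chosen to depend only on the schedule, $\nu$, and a positive lower bound on $\Lambda-1$.*

**Proof** Let $q\doteq\Lambda^{-1/2}<1$. Form $(U,U')$ from $(Z,Z')$ by treating the $2|V|$ coordinates independently: keep each with probability $q$, and otherwise replace it by a fresh draw from $\nu$. Then $U$ and $U'$ are identically distributed, all coordinates still have distribution $\nu$, and every combination of values has positive probability.

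Two distinct coordinates are independent unless both are kept. Since $\nu$ has mean zero, (2) holds for $(U,U')$ with each coefficient multiplied by $q^2$. By the choice of $q$,

$$\lambda\doteq1-\kappa q^2\lambda_0=q^2(\lambda_1+\kappa\lambda_2).$$

With $\Delta_e\doteq U_{j(e)}-\kappa U'_{j(e)}$, this says

$$\mathbb E[\Delta_e\mid U_l]=\lambda U_l\qquad\text{for every } l\in e,\text{ including the winner.} \tag{3}$$

Let $\nu^e$ and $\nu^V$ denote product distributions, and define

$$\psi_e(u_e)\doteq\frac{\mathbb E[\Delta_e\mathbf 1\{U_e=u_e\}]}{\nu^e(u_e)}-\lambda\sum_{l\in e}u_l,$$

$$r(u)\doteq\frac{\nu^V(u)}{\Pr\{U=u\}}\Big(\lambda\sum_{l\in V}u_l+\sum_{e'\in\mathcal E}\psi_{e'}(u_{e'})\Big).$$

By (3), under $\nu^e$ the function $\psi_e$ has conditional mean zero given any one coordinate. Now fix $u_e$ and average the bracket in $r$ over the other coordinates under $\nu^V$. The terms $u_l$ with $l\notin e$ vanish. So do the terms $\psi_{e'}$ with $e'\ne e$, because at most one of their coordinates is fixed. Therefore

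$$\mathbb E[r(U)\mathbf 1\{U_e=u_e\}]=\nu^e(u_e)\Big(\lambda\sum_{l\in e}u_l+\psi_e(u_e)\Big)=\mathbb E[\Delta_e\mathbf 1\{U_e=u_e\}]. \tag{4}$$

Choose $a$ so that $|ar|\le1$ and $|aU_l|\le1$. We have $\Pr\{U=u\}\ge(1-q)^{|V|}\nu^V(u)$, and $|\lambda|\le2$ because $|\lambda_0|\le1$. This gives the stated dependence of $a$. Let $R\in\{-1,1\}$ have conditional mean $ar(U)$ given $(U,U')$.

Define $\mathcal M_e$ by the conditional distribution of $(R,U'_e)$ given $U_e$. Its transition probabilities are positive, and the distribution of $U_e$ is stationary. Equation (4) says

$$aU_{j(e)}=\mathbb E[R+\kappa aU'_{j(e)}\mid U_e],$$

which is the Bellman equation for $f_{j(e)}$. The third claim holds because $U_l$ and $U_{j(e)}$ have equal variances and correlation $q^2\lambda_1$. ■

### 4.2 Observed states and longer fragments

The MRP $\mathcal M_e$ is small, so a learner that sees its states could estimate a model. Two transformations prevent this and adapt the example to fragments of length $k$.

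To *enlarge* an MRP, give each label $i\in\{1,\dots,N\}$ a *type* $z_i$, which is a state of the original MRP. Let $N_z$ be the number of labels of type $z$, and suppose that every $N_z$ is positive. From label $i$, draw a reward and a next type as the original MRP does from $z_i$, and move to a uniformly random label of that type. The stationary probability of $i$ is $d(z_i)/N_{z_i}$. Functions of the type become functions of the label, and the value function and all norms are preserved.

We compare two experiments, each of which produces $N$ types and $T$ transitions.

- In the *real* experiment, the types are drawn independently from $d$. If a type is missing, the experiment aborts. Otherwise $T$ independent stationary transitions are drawn from the enlarged MRP.
- In the *ideal* experiment, $2T$ distinct labels are drawn uniformly and grouped into $T$ ordered pairs. The two types and the reward of each pair are an independent stationary transition of the original MRP. The remaining types are drawn independently from $d$.

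**Lemma 2 (Large state spaces)** *For every finite irreducible MRP and $\varepsilon>0$ there is a $K$ such that, if $N\ge KT^2$, every set $E$ of outcomes satisfies $\Pr_{\rm real}(E)\ge\Pr_{\rm ideal}(E)-\varepsilon$. Aborted runs count as outside $E$.*

**Proof** For an ideal outcome in which all types occur, the ratio of real to ideal probability is

$$N(N-1)\cdots(N-2T+1)\prod_{i\text{ sampled}}\frac{d(z_i)}{N_{z_i}} .$$

Take $K\ge4$, so that $2T\le\sqrt N$. In the ideal experiment, $N_z$ is within $2T$ of a binomial variable with parameters $N-2T$ and $d(z)$. By Chebyshev's inequality there is a $C$, depending only on $d$ and $\varepsilon$, such that with probability at least $1-\varepsilon/2$,

$$\Big|\frac{N_z}{Nd(z)}-1\Big|\le\frac C{\sqrt N}\qquad\text{for all }z .$$

If $K>C^2$, then on this event all types occur and the ratio is at least $1-4T^2/N-2CT/\sqrt N$. For large $K$ this exceeds $1-\varepsilon/2$. ■

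To *slow* an MRP, replace each state $i$ by a corridor $(i,0),\dots,(i,k-1)$. Moves along the corridor are deterministic and have reward zero. From $(i,k-1)$ the process makes an original transition, receives its reward, and enters the next corridor at position 0. Extend each function by $f(i,h)\doteq\gamma^{k-1-h}f(i)$.

This extension turns the value function at discount rate $\kappa$ into the value function at discount rate $\gamma$. It multiplies all norms by one common factor in $[\kappa,1]$. A fragment of $k$ steps contains exactly one original transition, so it can be generated from that transition and a uniformly random starting position. Hence every objective for fragments of the slowed MRP induces an objective for single transitions of the original.

**Lemma 3 (Agreement bounds every objective)** *Under the conditions of Lemma 1, for every $\varepsilon>0$ there is a $K$ with the following property. For every $T$ and every objective, there are a contest $e$ and an enlarged, slowed version of $\mathcal M_e$, with at most $KT^2$ states, on which the objective selects $v$ from $\{f_l:l\in e\}$ with probability at most $\sigma+\varepsilon$.*

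**Proof** By the preceding paragraph it suffices to treat single transitions at discount rate $\kappa$. Choose $N=O(T^2)$ so that Lemma 2 applies to each of the finitely many $\mathcal M_e$.

Run the ideal experiment once, using independent copies of the whole triple $(U,R,U')$ for the sampled pairs and of $U$ for the other labels. This produces one data set of labels and rewards, and a function $f_l$ on the labels for every $l\in V$. Keeping only the coordinates in $e$ gives exactly the ideal experiment for $\mathcal M_e$.

Compute all the numbers $\hat J(f_l)$ with one seed. They do not depend on $e$. In every outcome, therefore, the fraction of contests whose winner has the strictly smallest score is at most $\sigma$. So for some contest $e$, the objective fails in the ideal experiment with probability at least $1-\sigma$.

By Lemma 2, with probability at least $1-\sigma-\varepsilon$ the real experiment for $\mathcal M_e$ does not abort and the objective fails. Some fixed assignment of types, with all types present, has at least this failure probability. ■

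### 4.3 Optimality of the truncated return error

Both of our schedules use random angles. If $X$ is uniform on a finite subgroup of $\mathbb R/2\pi\mathbb Z$ containing $\pi/2$, then $\cos X$ and $\sin X$ have the same distribution, and reflection gives

$$\mathbb E[\sin X\mid\cos X]=\mathbb E[\cos X\mid\sin X]=0. \tag{5}$$

**Theorem 1 (No objective improves on truncated returns)** *For every $\gamma$, $k$ and $\varepsilon>0$ there are positive constants $p_0$, $c$ and $K$ with the following property. For every $T$ and every objective, there are an MRP with at most $KT^2$ states and a function $f$ such that $v$ and $f$ are bounded by 1, $\|v\|\ge c$, and*

$$\|f-v\|\ge(2\gamma^k-\varepsilon)\|v\|,\qquad \Pr\{\hat J(f)\le\hat J(v)\}\ge p_0 .$$

The constants do not depend on $T$. Together with Proposition 1, this identifies $2\gamma^k$ as the best relative error that an objective can guarantee with high probability.

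**Proof** Let $\beta\in(0,\pi/2)$ be a rational multiple of $\pi$ with $\sin\beta<\kappa$. Let $m$ be the order of $2\beta$ modulo $2\pi$, so that $m\ge3$. Take $V=\mathbb Z_m$, with contests $\{j,j+1\}$ won by $j$. No linear order agrees with a whole cycle, so $\sigma=1-1/m$.

Let $X$ be uniform on the subgroup generated by $\beta$ and $\pi/2$, and put

$$Z_j\doteq\cos(X+2\beta j),\qquad Z'_j\doteq\sin(X+2\beta j+\beta).$$

The vector $Z'$ is obtained from $Z$ by shifting $X$ by $\beta-\pi/2$, so the two have the same distribution. By (5), $\lambda_0=\sin\beta$. With $Y=X+2\beta(j+1)$, we have

$$Z_{j+1}=\cos Y,\qquad Z_j=\cos(Y-2\beta),\qquad Z'_j=\sin(Y-\beta).$$

So (2) holds with $\lambda_1=\cos2\beta$ and $\lambda_2=\sin\beta$, and

$$\Lambda=1+2\sin\beta\,(\kappa-\sin\beta)>1 .$$

By Lemma 1, the loser $f$ of each contest satisfies

$$\frac{\|f-v\|^2}{\|v\|^2}=\frac{4\kappa\sin\beta}{\Lambda}.$$

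This tends to $4\kappa^2$ as $\sin\beta\uparrow\kappa$. Fix $\beta$ close enough to this limit, and apply Lemma 3 with tolerance $1/(2m)$ to obtain $p_0=1/(2m)$. ■

When $\kappa>\sqrt3/2$, the choice $\beta=\pi/3$ gives the three candidates described at the start of this section. The failure probability can then be taken arbitrarily close to $1/3$, and the wrong candidate is negatively correlated with $v$.

### 4.4 Long horizons

When $\kappa$ is near 1, every schedule can be realized. An objective then has almost no advantage over guessing.

**Theorem 2 (No objective improves on guessing)** *For every $M\ge2$ and $\varepsilon>0$ there is a $\kappa_0<1$ such that the following holds whenever $\gamma^k\ge\kappa_0$. For every $T$ and every objective, there are an MRP with $O(T^2)$ states and $M$ candidates, one of them $v$, from which the objective selects $v$ with probability at most $1/M+\varepsilon$. The candidates are bounded by 1. The wrong ones are orthogonal to $v$ and at distance at least $c$ from it, where $c>0$ depends only on $M$ and $\varepsilon$.*

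**Proof** We first choose the schedule. For a prime $n\ge M$, let $V=\{1,\dots,M\}\times\mathbb Z_n$. The contests are the $n^2$ sets

$$\{(i,x+iy):1\le i\le M\},\qquad x,y\in\mathbb Z_n .$$

Two of them share at most one element. Choose their winners uniformly and independently. For a fixed order of $V$, the number of contests whose winner comes first is binomial with parameters $n^2$ and $1/M$. By Hoeffding's inequality and a union bound over orders,

$$\Pr\{\sigma>1/M+\varepsilon/2\}\le(Mn)!\,e^{-\varepsilon^2n^2/2}.$$

This is less than 1 for large $n$. Fix a schedule with $\sigma\le1/M+\varepsilon/2$, and let $m=|V|$.

Next we construct $Z$ and $Z'$. Choose a small positive rational multiple $\omega$ of $\pi$ such that

$$\Gamma\doteq\cos\omega+\frac{\sin\omega}{m-1}>1 .$$

Give each unordered pair $\{j,l\}\subset V$ an independent angle $X_{jl}$, uniform on the subgroup generated by $\omega$ and $\pi/2$. One member of the pair receives the *share* $\cos X_{jl}$, and the other receives $\sin X_{jl}$. If the pair lies in a contest and contains its winner, the winner receives the cosine. This is unambiguous because a pair lies in at most one contest. For other pairs the assignment is arbitrary.

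Let $Z_j$ be the sum of the $m-1$ shares of $j$, which are independent and identically distributed. Let $Z'_j$ be the same sum after every angle is increased by $\omega$. Then $Z$ and $Z'$ have the same distribution, and (5) gives $\lambda_0=\cos\omega$.

Suppose that $j$ wins a contest containing $l$. Their only common angle is $X_{jl}$. By (5), given all the shares of $l$, the variable $Z_j$ has mean zero and $Z'_j$ has mean $-\sin\omega\sin X_{jl}$. The shares of $l$ are exchangeable, so $\mathbb E[\sin X_{jl}\mid Z_l]=Z_l/(m-1)$. Thus (2) holds with

$$\lambda_1=0,\qquad\lambda_2=\frac{\sin\omega}{m-1},\qquad\Lambda=\kappa\Gamma .$$

Take any $\kappa_0\in(1/\Gamma,1)$. For $\kappa\ge\kappa_0$, Lemma 1 applies with a single value of $a$. Since $\lambda_1=0$, the losers are orthogonal to $v$ and at distance $\sqrt2\|v\|$ from it. Slowing multiplies norms by at least $\kappa_0$. Lemma 3 with tolerance $\varepsilon/2$ completes the proof. ■

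Theorems 1 and 2 also apply to objectives that inspect a nonlinear approximator locally, such as the tangent-space PBE of GDA. Place the candidates on a smooth curve $\theta\mapsto v_\theta$ that equals $(1+\theta-\theta_f)f$ near the weight $\theta_f$ of each candidate $f$. All derivatives at $\theta_f$ are then determined by $f$. On these candidates, any quantity computed from the data, $v_\theta$ and its derivatives is an objective in the sense of Definition 1.

## 5. An objective for nonlinear function approximation

We now let the objective depend on $\mathcal F$. It is enough for it to do so through a single function. Let $\Pi$ be the projection onto the closed convex hull of $\mathcal F$. By (1), $\Pi B$ is a contraction, so the projected Bellman equation $u=\Pi Bu$ has a unique solution. This solution satisfies $\langle Bu-u,\,g-u\rangle\le0$ for all $g\in\mathcal F$.

Define the *hull-target error*

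$$J_{\mathcal F}(f)\doteq\mathbb E\big[(G+\kappa u(S_k)-f(S_0))^2\big]=\|f-Bu\|^2+\text{constant}.$$

For a linear class, its minimizer is the usual solution with zero PBE. For a nonlinear class, it is an ordinary regression loss with a fixed target. The next lemma bounds the error of its minimizer, and allows both steps to be inexact.

**Lemma 4** *Suppose that $u,f,g$ and $\tau\ge0$ satisfy*

$$\langle Bu-u,f-u\rangle\le\tau,\qquad\langle Bu-u,g-u\rangle\le\tau,\qquad\|f-Bu\|^2\le\|g-Bu\|^2+\tau .$$

*Then $(1-\kappa)\|f-v\|^2\le(1+\kappa)\|g-v\|^2+4\tau$.*

**Proof** Subtract $u$ from $f$, $g$ and $v$, keeping their names, and let $w\doteq Bu-u$. Expanding both sides verifies the identity

$$\begin{aligned}
(1+\kappa)\|g-v\|^2-(1-\kappa)\|f-v\|^2={}&(1-\kappa^2)\big(\|g-w\|^2-\|f-w\|^2\big)\\
&-2\kappa(1+\kappa)\langle w,g\rangle-2\kappa(1-\kappa)\langle w,f\rangle\\
&+\tfrac2\kappa\big(\kappa^2\|v\|^2-\|v-w\|^2\big)\\
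&+\tfrac{1+\kappa}\kappa\|\kappa g-v+w\|^2+\tfrac{1-\kappa}\kappa\|\kappa f+v-w\|^2 .
\end{aligned}$$

The third line is nonnegative by (1), and the fourth is a sum of squares. The first two lines total at least $-(1-\kappa^2+4\kappa)\tau\ge-4\tau$. ■

### 5.1 The algorithm

The function $u$ can be learned online by TD learning over mixtures of the candidates. The computation per fragment is linear in $|\mathcal F|$. Write $(S^t,G^t,\tilde S^t)$ for the first state, discounted reward sum and last state of fragment $t$.

**Algorithm 1** Selection by hull-target error

1. Set $z(f)=0$ for all $f\in\mathcal F$, and set $\alpha=\sqrt{8\log|\mathcal F|/T}\,/\,(6b^2)$.
2. For $t=1,\dots,T$:
   - let $u_t$ be the mixture of the candidates with weights proportional to $e^{\alpha z(f)}$;
   - compute $\delta_t=G^t+\kappa u_t(\tilde S^t)-u_t(S^t)$;
   - add $\delta_tf(S^t)$ to $z(f)$ for each $f$.
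3. Let $u=\frac1T\sum_{t=1}^Tu_t$.
4. Return $\hat f\in\mathcal F$ minimizing $\sum_{t=T+1}^{2T}\big(G^t+\kappa u(\tilde S^t)-f(S^t)\big)^2$.

**Theorem 3 (Accuracy of Algorithm 1)** *For every MRP and finite $\mathcal F$, with probability at least $1-p$,*

$$\|\hat f-v\|^2\le\frac{1+\kappa}{1-\kappa}\,\min_{g\in\mathcal F}\|g-v\|^2+\frac{51\,b^2}{1-\kappa}\sqrt{\frac\ell T}.$$

**Proof** We use the following bound for exponential weights (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). If all gains lie in an interval of length $L$ and $\alpha=L^{-1}\sqrt{8\log|\mathcal F|/T}$, then on every sequence the total gain of the mixture is within $L\sqrt{(T/2)\log|\mathcal F|}$ of that of the best candidate.

Here $|\delta_tf(S^t)|\le3b^2$, so for all $g\in\mathcal F$,

$$\frac1T\sum_{t=1}^T\delta_t\big(g(S^t)-u_t(S^t)\big)\le6b^2\sqrt{\ell/(2T)} .$$

Each summand lies in $[-6b^2,6b^2]$ and has conditional mean $\langle Bu_t-u_t,g-u_t\rangle$. Let $\tau\doteq18b^2\sqrt{\ell/(2T)}$. By the Azuma–Hoeffding inequality, with probability at least $1-p/3$,

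$$\frac1T\sum_{t=1}^T\langle Bu_t-u_t,\,g-u_t\rangle\le\tau\qquad\text{for all }g\in\mathcal F .$$

The map $x\mapsto\langle Bx-x,g-x\rangle$ is convex, because its quadratic part is $\langle(I-\kappa P^k)x,x\rangle\ge0$. Hence $\langle Bu-u,g-u\rangle\le\tau$ for all $g\in\mathcal F$.

The losses in step 4 lie in $[0,9b^2]$. By Hoeffding's inequality, with probability at least $1-2p/3$ all their sample means are within $\tau/2$ of their expectations given $u$. Then $\|\hat f-Bu\|^2\le\|g-Bu\|^2+\tau$ for all $g\in\mathcal F$. Now apply Lemma 4, noting that $4\tau\le51b^2\sqrt{\ell/T}$. ■

### 5.2 Optimality of the factor

**Theorem 4 (No selection rule has a smaller factor)** *Fix $\gamma$, $k$ and $\varepsilon>0$. For every $T$ and every rule that sees the data and $\mathcal F$ and returns a member $\hat f$ of $\mathcal F$, there are an MRP and two candidates bounded by 1 such that, with probability at least $1/2-\varepsilon$,*

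$$\|\hat f-v\|^2=\frac{1+\kappa}{1-\kappa}\,\min_{g\in\mathcal F}\|g-v\|^2\ge\frac{\kappa^2}2 .$$

**Proof** Let $y_t\in\{-1,1\}$ be the stationary Markov chain with $\mathbb E[y_{t+1}\mid y_t]=\kappa y_t$. Take the state to be $(y_{t-1},y_t)$. For a sign $\xi$, let $R_{t+1}\in\{-1,1\}$ have conditional mean $\xi(y_{t-1}-\kappa y_t)/2$ given $(y_{t-1},y_t,y_{t+1})$. At discount rate $\kappa$, the value function is $\xi y_{t-1}/2$. The candidates $\xi y_t/2$ and $-\xi y_t/2$ have squared errors $(1-\kappa)/2$ and $(1+\kappa)/2$.

The chain $y_t$ is reversible, so $\mathbb E[y_{t-1}\mid y_t,y_{t+1}]=\kappa y_t$. The reward is therefore a fair sign independent of $(y_t,y_{t+1})$. In the ideal experiment, the joint distribution of the data and the functions $\pm y_t/2$ does not depend on $\xi$. For one value of $\xi$, the rule thus returns the worse candidate with probability at least $1/2$. Lemma 2 and slowing transfer this conclusion as in Lemma 3. ■

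## 6. Off-policy learning

The learner in GDA follows one trajectory under a behavior policy $\mu$ and evaluates a target policy $\pi$. There is then no fixed bound on fragment length, and importance sampling gives access to complete returns in principle. We show that an objective of one candidate can still need exponentially many steps, even when the two policies have the same stationary distribution. As in GDA, the trajectory starts from $d_\mu$.

**Theorem 5 (An exponential gap off-policy)** *For every $M\ge2$ and $\varepsilon>0$ there are constants $c,C>0$ such that the following holds for all sufficiently large $H=1/(1-\gamma)$. There is a family of finite two-action MDPs, each with $M$ candidates that include $v_\pi$. Rewards and candidates are bounded by 1, importance sampling ratios are at most 2, $d_\mu=d_\pi$, and each wrong candidate is at distance at least $c$ from $v_\pi$. Moreover:*

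1. *For every objective that uses a trajectory of $T\le2^{cH}$ steps, there is a member of the family on which it selects $v_\pi$ with probability at most $1/M+\varepsilon$.*
2. *On every member, Algorithm 1 returns $v_\pi$ with probability at least $1-\varepsilon$, using transitions from a trajectory of $CH^2$ steps.*

**Proof** Take $\kappa_0$ from Theorem 2 with tolerance $\varepsilon/2$. Let $k$ be the largest integer with $\gamma^k\ge\kappa_0$, so that $k=\Theta(H)$. Consider all the enlarged, slowed MRPs in the proof of that theorem.

Turn each into an MDP with two actions. The action *continue* follows the MRP. The action *restart* gives reward zero and draws the next state from $d$. The target policy always continues, and the behavior policy tosses a fair coin. Both have stationary distribution $d$, and the ratios are 0 or 2.

The restarts cut the trajectory into at most $T+1$ independent on-policy runs, whose lengths depend only on the coin tosses. Except with probability $T2^{-k-1}$, no run has more than $k$ steps. This probability is at most $\varepsilon/2$ if $T\le2^{cH}$, with $c$ small and $H$ large. Outside this event, the trajectory can be assembled by tossing the coins and truncating $T+1$ independent fragments. An objective for trajectories thus yields an objective for fragments whose success probability is smaller by at most $\varepsilon/2$. Theorem 2 gives the first claim.

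For the second claim, divide the steps into consecutive pairs. Each pair consists of a restart followed by a continuation with probability $1/4$, and it then supplies an independent on-policy transition. Apply Theorem 3 to $2T'$ of these transitions, with fragment length 1 and $b=1$. It gives $\|\hat f-v_\pi\|^2\le51H\sqrt{\ell/T'}$. For a suitable $T'=O(H^2)$ this is less than $c^2$, which forces $\hat f=v_\pi$. A trajectory of $CH^2$ steps contains enough such transitions with probability at least $1-\varepsilon/2$, and we take $p=\varepsilon/2$. ■

## 7. Earlier approaches to the choice of objective

Earlier negative results concern particular updates or objectives. Barnard (1993) showed that the TD update is not a gradient. The identifiability argument of GDA also appears in Sutton and Barto (2018, Section 11.6). Fujimoto et al. (2022) and Zitovsky et al. (2023) studied the weaknesses of Bellman errors as selection criteria. Closest to our theme, Jiang (2019) argued that the Bellman error is ill-defined for a single function but can be meaningful relative to a class. Theorems 1 and 2 establish a corresponding limit for every objective, with sharp constants.

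Several estimable substitutes for the BE use an auxiliary regression class or a kernel (Farahmand & Szepesvári 2011; Feng, Li & Liu 2019; Patterson, White & White 2022). If that auxiliary class is fixed independently of the problem and the other candidates, our lower bounds apply to them.

Pairwise comparison of value functions is due to Xie and Jiang (2021). It was developed for model selection by Zhang and Jiang (2021) and Liu et al. (2025), and the test in Section 3.2 is a simple instance of their idea. Our results show that such tournaments cannot be replaced by a score for each candidate.

For linear classes, the on-policy TD solution has approximation factor at most $1/\sqrt{1-\gamma^2}$ (Tsitsiklis & Van Roy 1999). Mou, Pananjady and Wainwright (2023) studied the optimality of such factors. Papavassiliou and Russell (1999) gave a convergent method with an error bound for general classes. We know of no earlier determination of the exact factor for nonconvex classes. Projected equations on convex sets were studied by Bertsekas (2011), and exponentiated TD updates by Precup and Sutton (1997).

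Three ideas in Section 4 come from elsewhere. Lemma 1 is an analogue of McGarvey's (1953) theorem that any pattern of pairwise majorities can occur. The random choice of winners follows Erdős and Moon (1965). Hiding a small process inside a large state space is a standard device in lower bounds for reinforcement learning (Chen & Jiang 2019; Foster et al. 2022).

## 8. Discussion

The difficulty that GDA found in the Bellman error cannot be removed by designing a better score for a value function. The data can determine the winner of every contest in a schedule while supporting no ranking that agrees with those winners. An objective for bootstrapping must therefore refer to the alternatives under consideration, as the linear PBE and the hull-target error do.

The lower bounds are worst-case statements. They use stochastic, irreversible chains with on the order of $T^2$ states. The values are small compared with the rewards, by a factor independent of $T$ that we have not optimized. With more structure, exact objectives do exist: the squared TD error for deterministic transitions, a Dirichlet form for reversible chains (Ollivier 2018), the BE when two successors can be sampled (Baird 1995), and the return error on long on-policy trajectories.

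On the positive side, Algorithm 1 is linear in the number of candidates. This suits the comparison of trained models, but it does not give an efficient search over all the weights of a network. We have also not tried to optimize the sampling term in Theorem 3.

## References

Arrow, K. J. (1959). Rational choice functions and orderings. *Economica 26*:121–127.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *International Conference on Machine Learning*.

Barnard, E. (1993). Temporal-difference methods and Markov models. *IEEE Transactions on Systems, Man, and Cybernetics 23*:357–365.

Bertsekas, D. P. (2011). Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control 56*:2128–2139.

Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, J., Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *International Conference on Machine Learning*.

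Erdős, P., Moon, J. W. (1965). On sets of consistent arcs in a tournament. *Canadian Mathematical Bulletin 8*:269–271.

Farahmand, A.-m., Szepesvári, Cs. (2011). Model selection in reinforcement learning. *Machine Learning 85*:299–332.

Feng, Y., Li, L., Liu, Q. (2019). A kernel loss for solving the Bellman equation. *Advances in Neural Information Processing Systems 32*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *Conference on Learning Theory*.

Fujimoto, S., Meger, D., Precup, D., Nachum, O., Gu, S. S. (2022). Why should I trust you, Bellman? The Bellman error is a poor replacement for value error. arXiv:2201.12417.

GDA. *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*. Undated manuscript.

Jiang, N. (2019). On value functions and the agent-environment boundary. arXiv:1905.13341.

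Liu, P., et al. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. Preprint.

McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica 21*:608–610.

Mou, W., Pananjady, A., Wainwright, M. J. (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research 48*.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Papavassiliou, V. A., Russell, S. (1999). Convergence of reinforcement learning with general function approximators. *International Joint Conference on Artificial Intelligence*.

Patterson, A., White, A., White, M. (2022). A generalized projected Bellman error for off-policy value estimation in reinforcement learning. *Journal of Machine Learning Research 23*.

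Precup, D., Sutton, R. S. (1997). Exponentiated gradient methods for reinforcement learning. *International Conference on Machine Learning*.

Sutton, R. S., Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.

Tsitsiklis, J. N., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control 42*:674–690.

Tsitsiklis, J. N., Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control 44*:1840–1851.

Xie, T., Jiang, N. (2021). Batch value-function approximation with only realizability. *International Conference on Machine Learning*.

Zhang, S., Jiang, N. (2021). Towards hyperparameter-free policy selection for offline reinforcement learning. *Advances in Neural Information Processing Systems 34*.

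Zitovsky, J. P., de Marchi, D., Agarwal, R., Kosorok, M. R. (2023). Revisiting Bellman errors for offline model selection. arXiv:2302.00141.
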